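# Attribute Complexity of General Geometric Patterns and the Limits of Pruning in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

### Abstract

*Scott learns geometric patterns of boxes, cross-polytopes or ellipsoids in $\mathbb{R}^d$ by running Winnow on attributes chosen without labels, and asks whether these attributes can be pruned. We bound the number of attributes that any such reduction needs as the number $n$ of points per example grows. The dimension $d$, the number $k\ge2$ of components and a sufficiently small expected attribute error are fixed. When polylogarithmically many attributes may be relevant, the best exponent of $n$ is $d$ for boxes, lies between $3d/2-O(d/\log d)$ and $3d/2$ for cross-polytopes, and lies between $2d-1$ and $2d$ for ellipsoids with $d\ge3$. Allowing any number of relevant attributes lowers the exponent for ellipsoids to $d$ and leaves the other bounds unchanged. The lower bounds hold for arbitrary Boolean attributes. For $k$ exponential in $d$, we also prove a lower bound on the combined cost of the queries made and the attributes kept by any pruning procedure based on statistical queries.*

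## 1. Introduction

Imagine a robot that will have to recognize landmarks nobody has chosen yet. It can collect unlabeled views, each reduced to a *bag* of at most $n$ points in $\mathbb{R}^d$, and prepare a list of $N$ Boolean tests on bags. Whichever landmark is named later, being away from it should be nearly a disjunction of $K$ tests on the list. Winnow can then learn the disjunction. A direct implementation spends time proportional to $N$ on each prediction, while $K$ governs the number of mistakes. How short can the list be?

Goldberg et al. [11] modeled landmarks as one-dimensional geometric patterns. Goldman et al. [12] applied Winnow to patterns of boxes in a discrete space of constant dimension. Scott [16] moved to real space and allowed each component of a pattern to be an $L_\infty$, $L_1$ or $L_2$ ball with its own scale on each axis. From a sample of $m$ bags, where $m$ is logarithmic in $n$, Scott's construction gives $O((mn)^{2d})$ attributes for boxes and $O((mn)^{2d^2})$ for the other shapes. That paper closes by asking whether the attributes can be pruned, possibly with statistical queries. Tao and Scott [17] studied a faster variant for boxes experimentally. Recent work on Hausdorff balls and norm balls [3, 5] bounds VC-dimensions, which measure the number of examples needed. We know of no earlier bounds on the optimal number of attributes for these classes.

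Our main contribution is the following table of exponents of $n$. It holds for fixed $d$, fixed $k\geq2$ and a sufficiently small fixed attribute error. Upper bounds are up to an arbitrarily small additive constant.

| Components | Bound in [16] | Optimal, any $K$ | Optimal, $K$ polylogarithmic |
|---|---|---|---|
| boxes | $2d$ | $d$ | $d$ |
| cross-polytopes | $2d^2$ | from $\frac{3d}2-O(\frac d{\log d})$ to $\lfloor\frac{3d}2\rfloor$ | the same range |
| ellipsoids | $2d^2$ | $d$ | from $2d-1$ to $2d$, for $d\ge3$ |

All three shapes have $2d$ parameters, yet for large $d$ the last column separates them. If $k$ is exponential in $d$, the lower bounds for unrestricted $K$ also limit pruning by statistical queries: they apply to $N+Q/\tau^2$, where $Q$ queries of tolerance $\tau$ are made.

Two constructions produce the separations. For cross-polytopes, a low-rank sign matrix lets almost every coordinate of the center choose a point independently, after which the scales choose $\lfloor d/2\rfloor$ more. For ellipsoids, two components can cover an entire grid except for the graph of a polynomial with $2d-1$ free coefficients.

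Several ingredients are borrowed. The configuration for boxes is the one behind the known lower bound on maximal empty boxes [13]. We use cyclic polytopes [10], and the orthogonality argument for statistical queries of Blum et al. [4]. The bound for ellipsoids adapts Elekes's lopsided grid [9] and the idea, from range searching lower bounds [6], that one stored set can serve few queries. The sources of the upper bound techniques are given where they are used.

## 2. Attribute Errors and Winnow

An *attribute* is any measurable function from bags to $\{0,1\}$. Let $F$ be a Boolean function on bags and $\mathcal A'$ a set of attributes. The number of *attribute errors* of the disjunction of $\mathcal A'$ on a bag $P$ is the least number of attribute values that must be flipped to make it equal $F(P)$. If $F(P)=0$, this is the number of attributes in $\mathcal A'$ that equal 1. If $F(P)=1$, it is 1 when all of them equal 0, and is 0 otherwise.

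**Theorem 1** [2] *On any sequence of trials in which some disjunction of at most $K$ out of $N$ attributes has $Z$ attribute errors in total, Winnow with suitable parameters makes $O(Z+K\log N)$ mistakes.*

Given a distribution $\mathcal D$ on bags, we say that a set of attributes *$(K,\epsilon)$-represents* $F$ if some disjunction of at most $K$ of them has at most $\epsilon$ attribute errors in expectation. Winnow then makes $O(\epsilon t+K\log N)$ expected mistakes in $t$ trials. A disjunction with classification error $\epsilon'$ has expected attribute error at most $K\epsilon'$, and this product is the quantity in Theorem 3 of [16]. Our lower bounds therefore apply whenever that theorem guarantees a sufficiently small mistake rate.

Define the *gain* of an attribute $A$ by
$$\operatorname{gain}(A,F)=\mathbb E[A(4F-3)]=\Pr[A=1,F=1]-3\Pr[A=1,F=0].$$
On each bag, $\sum_{A\in\mathcal A'}A(4F-3)$ is at least $F$ minus three times the number of attribute errors. Hence a disjunction with expected attribute error at most $\epsilon$ satisfies
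$$\sum_{A\in\mathcal A'}\operatorname{gain}(A,F)\ \ge\ \Pr[F=1]-3\epsilon. \tag{1}$$

## 3. Geometric Patterns and Their Attribute Complexity

For $\ell\in\{1,2,\infty\}$, a *component* is a set
$$\left\{x\in\mathbb{R}^d:\ \big\|\big((x_j-y_j)/a_j\big)_{j=1}^d\big\|_\ell\le1\right\},$$
where $y\in\mathbb{R}^d$ and all $a_j>0$. A *bag* is a nonempty set of at most $n$ points. A *pattern* has at most $k$ components. It accepts a bag if its components cover the bag and each of them contains a point of the bag. As in [16], the function to be represented is the indicator $F$ of rejection, which we call the *target*.

Let $N_\ell(n,K)$ be the least $N$ such that, for every distribution $\mathcal D$, some set of $N$ attributes $(K,\epsilon)$-represents every target. The attributes may depend on $\mathcal D$ in any way. We write $K=\infty$ when the size of the disjunction is unrestricted.

Implied constants may depend on $d$, $k$ and $\epsilon$, except that the constant in $O(d/\log d)$ is absolute. We write $[s]=\{1,\dots,s\}$.

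## 4. Lower Bounds on the Number of Attributes

We first construct point sets from which one component can make many independent choices. We then turn them into hard distributions. Ellipsoids with small $K$ need a separate construction, which comes last.

### 4.1. Selecting Points with One Component

A class of sets *selects $q$ points* if, for every $s$, there are disjoint $s$-point sets $Z_1,\dots,Z_q$ with the following property. For every choice of one point from each $Z_j$, some member of the class contains the chosen points and no other point of $\bigcup_jZ_j$.

**Lemma 2** *For each $\ell$, the components in $\mathbb{R}^d$ select $d$ points.*

**Proof:** The case $d=1$ is clear. Otherwise read indices modulo $d$, and let $t\in[s]^d$ describe the choice.

For boxes take $Z_j=\{u\,e_j-(s+1-u)e_{j+1}:u\in[s]\}$. The box $\prod_j[-(s+1-t_{j-1}),\,t_j]$ contains point $u$ of $Z_j$ exactly when $u=t_j$.

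For $\ell\in\{1,2\}$ take $Z_j=\{e_{j+1}+\eta u\,e_j:u\in[s]\}$ and $y=\eta t$. Consider the linear system
$$w_{j+1}(1-y_{j+1})^\ell+\sum_{i\ne j,j+1}w_iy_i^\ell=1\qquad(j\in[d]).$$
Its matrix tends to a permutation matrix as $\eta\to0$, so for small $\eta>0$ it has a positive solution $w$ for every $t$. At point $u$ of $Z_j$ we then have $\sum_iw_i|x_i-y_i|^\ell=1+w_j\eta^\ell|u-t_j|^\ell$. This is at most 1 exactly when $u=t_j$. $\square$

This construction spends two parameters on each choice. One moves the point of contact, and the other keeps the component touching the line that carries $Z_j$. For cross-polytopes the second task can be shared among many lines, by means of the following matrix.

**Lemma 3** *For every $h\ge1$ there are a set $J$ of size $h2^{h-1}$, levels $l(j)\in[h]$ for $j\in J$, and a real $J\times J$ matrix $M$ such that:*

1. *$M_{jj}=0$, and $M_{ji}=\pm1$ whenever $i\ne j$ and $l(i)\le l(j)$;*
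2. *the columns of $M$ lie in the span of $2^{h+2}$ vectors with entries $\pm1$.*

**Proof:** We use the intermediate bases of the fast Walsh–Hadamard transform. For $0\le l\le h$ and $b\in\{0,1\}^h$, define a function on $\{0,1\}^h$ by
$$\phi_{l,b}(\xi)=\mathbf 1[\xi_1=b_1,\dots,\xi_l=b_l]\prod_{a>l}(-1)^{b_a\xi_a}.$$
For fixed $l$ these form an orthogonal basis, and each has squared norm $2^{h-l}$.

Let $J=\{(l,b):l\in[h],\ b_l=0\}$. For $j=(l,b)$ put $l(j)=l$ and $\xi^j=(b_1,\dots,b_{l-1},0,\dots,0)$, and define
$$M_{ji}=|\phi_i(\xi^j)|+\phi_i(\xi^j)-1-2^{l-h}\langle\phi_i,\phi_{l-1,b}\rangle. \tag{2}$$
Write $i=(l',b')$ and $\sigma=\phi_i(\xi^j)\in\{0,\pm1\}$.

Suppose $l'<l$. On the support of $\phi_{l-1,b}$ we have $\phi_i=\sigma\phi_{l-1,b''}$, where $b''=(b_1,\dots,b_{l-1},b'_l,\dots,b'_h)$. So the scaled inner product in (2) is $0$ or $2\sigma$, and $M_{ji}=|\sigma|\pm\sigma-1\in\{\pm1\}$.

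Suppose $l'=l$. Then $\sigma\in\{0,1\}$. Since $b_l=0$, we have $\phi_{l-1,b}=\phi_{l,b}+\phi_{l,b+e_l}$. Since also $b'_l=0$, we get $M_{ji}=2\sigma-1-\mathbf 1[i=j]$. As $\sigma=1$ when $i=j$, the first property follows.

Now fix the column $i$. The first three terms of (2) depend on $j$ only through $\xi^j$, so their sum lies in the span of $2^h$ indicator vectors. The last term is linear in $\phi_i$. Expanding $\phi_i$ in the basis $(\phi_{0,c})_c$ puts that term in the span of the $2^h$ vectors
$$\big(2^{l-h-1}\langle\phi_{0,c},\phi_{l-1,b}\rangle\big)_{(l,b)\in J}.$$
Their entries are in $\{0,\pm1\}$, by the computation for $l'<l$. Finally, a vector with entries in $\{0,\pm1\}$ is the average of two vectors with entries $\pm1$. $\square$

**Lemma 4** *Let $r=2^{h+2}$ and $1\le q\le h2^{h-1}$. Translates of the unit $L_1$ ball in $\mathbb{R}^{q+r}$ select $q$ points, with none of the points of $\bigcup_jZ_j$ on the boundary of a ball used.*

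**Proof:** Keep any $q$ indices of $J$, and write the resulting principal submatrix as $M=RG$, where $R$ is a $q\times r$ matrix with entries $\pm1$. For $i\neq j$, put $\sigma_{ji}=M_{ji}$ if $l(i)\le l(j)$, and $\sigma_{ji}=1$ otherwise. For small $\eta>0$ let
$$\lambda_j=\eta^{l(j)},\qquad \beta_j=\frac{1-\lambda_j/2}{q+r-1}.$$
Point $u\in[s]$ of $Z_j$ has $j$th coordinate $\lambda_ju$. Among the first $q$ coordinates, each other coordinate $i$ equals $\beta_j\sigma_{ji}$. The last $r$ coordinates are $\beta_j$ times row $j$ of $R$.

Given $t\in[s]^q$, put $y_i=\lambda_it_i$ and take the center $(y,-Gy)$. For small $\eta$, every coordinate of every center is smaller in absolute value than every $\beta_j$. The distance from the center to point $u$ of $Z_j$ is therefore
$$\begin{aligned}
&\lambda_j|u-t_j|+(q+r-1)\beta_j-\sum_{i\ne j}\sigma_{ji}y_i+(My)_j\\
&\qquad=1+\lambda_j\left(|u-t_j|-\tfrac12\right)+\sum_{i:\,l(i)>l(j)}(M_{ji}-1)y_i .
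\end{aligned}$$
The last sum is $o(\lambda_j)$ as $\eta\to0$. For small $\eta$ the distance is thus less than 1 if $u=t_j$, and greater than 1 otherwise. $\square$

The scales have not been used yet. We use them to tilt one facet.

**Lemma 5** *For $\ell=1$, the components in $\mathbb{R}^d$ select $3d/2-O(d/\log d)$ points.*

**Proof:** By Lemma 2 we may assume that $d$ is large. Take the least $h$ with $h2^{h-1}\ge d$, so that $r=2^{h+2}=O(d/\log d)$. Apply Lemma 4 with $q=d-1-r$, and place its points in the hyperplane $x_d=0$. Call them the old points.

Choose a large $\Gamma$. Replace each unit ball, with center $y\in\mathbb{R}^{d-1}$, by the ball with center $\hat y=(y,z)$ and radius $1+z$, where $z=(\Gamma-1-\sum_iy_i)/2$. Its intersection with $x_d=0$ is the original ball, and its radius equals $\Gamma-\sum_i\hat y_i$. The point
$$p=\left(\frac{\Gamma}{4(d-1)},\dots,\frac{\Gamma}{4(d-1)},\frac{3\Gamma}4\right)$$
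has coordinate sum $\Gamma$ and exceeds every center $\hat y$ in every coordinate.

For $(w,\Gamma')$ sufficiently close to $((1,\dots,1),\Gamma)$, consider the component
$$\Big\{x:\ \sum_iw_i|x_i-\hat y_i|\le\Gamma'-\langle w,\hat y\rangle\Big\}.$$
It contains the same old points as the ball, because none was on the boundary. In a fixed neighborhood of $p$ it coincides with the halfspace $\langle w,x\rangle\le\Gamma'$. It remains to select $q'=\lfloor d/2\rfloor$ new points near $p$ with such halfspaces.

Use the affine coordinates $\zeta_i=x_i-p_i$ for $i<d$ and $\zeta_d=\sum_ix_i-\Gamma$. Take the points
$$\zeta(u)=(\eta u,\eta u^2,\dots,\eta u^{d-1},\eta^2u^d),\qquad u\in[q's],$$
and split them into $q'$ groups of size $s$. Given $u_1,\dots,u_{q'}$, expand
$$u^{d-2q'}\prod_j(u-u_j)^2=u^d+\sum_{i=0}^{d-1}a_iu^i.$$
The halfspace $\zeta_d+\eta\sum_{i=1}^{d-1}a_i\zeta_i+\eta^2a_0\le0$ contains exactly the chosen new points. As $\eta\to0$, the points tend to $p$ and these finitely many halfspaces tend to $\zeta_d\le0$, as required. In total we select $d-1-r+\lfloor d/2\rfloor$ points. $\square$

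Put $q_2=q_\infty=d$, and let $q_1$ be the larger of the numbers given by Lemmas 2 and 5. Then $d\le q_1\le3d/2$ and $q_1=3d/2-O(d/\log d)$.

### 4.2. From Selection to Attributes and Statistical Queries

Let $q=q_\ell$, $n\ge q$ and $u=\lfloor n/q\rfloor$. Take sets $Z_1,\dots,Z_q$ as above with $s=2u$, and name the points of $Z_j$ as $z_{j,i}^{+}$ and $z_{j,i}^{-}$ for $i\in[u]$. To draw a bag from $\mathcal D$, choose independent uniform signs $\xi_{j,i}$ and take the points $z_{j,i}^{\xi_{j,i}}$. The functions
$$\chi_T=\prod_{j=1}^q\xi_{j,i_j},\qquad T=(i_1,\dots,i_q)\in[u]^q,$$
are orthonormal under $\mathcal D$.

Fix a set $\Sigma$ of $\min(k-1,2^{q-1})$ vectors in $\{\pm1\}^q$, each with product 1. For each $T$ we define a pattern. One component contains all the points. For each $\sigma\in\Sigma$, another component selects the points $z_{j,i_j}^{-\sigma_j}$. It misses the bag exactly when $\xi_{j,i_j}=\sigma_j$ for all $j$. The resulting target $F_T$ equals 1 with probability $\rho=|\Sigma|2^{-q}$, and $F_T=1$ implies $\chi_T=1$.

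Let $A$ be any attribute with $\alpha=\mathbb E A>0$, and put $\beta_T=\mathbb E[A\chi_T]$. Since $4F_T-3\le2\chi_T-1$,
$$\operatorname{gain}(A,F_T)\le2\beta_T-\alpha\le\beta_T^2/\alpha .$$
Bessel's inequality gives $\sum_T\beta_T^2\le\alpha$. So the positive gains of one attribute, summed over all $T$, total at most 1. By (1), if $3\epsilon<\rho$ then
$$N\text{ attributes }(\infty,\epsilon)\text{-represent at most }\frac N{\rho-3\epsilon}\text{ of the }u^q\text{ targets }F_T. \tag{3}$$
For $k\ge2$ we have $\rho\ge2^{-q}\ge4^{-d}$, which proves the following.

**Theorem 6** *If $k\ge2$ and $\epsilon\le4^{-d}/8$, then $N_\ell(n,\infty)=\Omega(n^{q_\ell})$.*

Now let the attributes depend on the labels through statistical queries [14]. A query is a function $\psi$ with values in $[-1,1]$. The oracle may return any number within $\tau$ of $\mathbb E\,\psi(P,F(P))$.

**Theorem 7** *Let $q=q_\ell$, $n\geq q$ and $k>2^{q-1}$. Suppose that a randomized procedure, given the distribution, makes at most $Q$ queries of tolerance $\tau$ and outputs at most $N$ attributes. Suppose that for every distribution, target and valid oracle, the output $(\infty,1/12)$-represents the target with probability at least $1/2$. Then*
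$$\frac Q{\tau^2}+4N\ \ge\ \frac12\left\lfloor\frac nq\right\rfloor^q .$$

**Proof:** Use the distribution above. Now $\rho=1/2$ and $F_T=(1+\chi_T)/2$. Every query can be written as $\psi_0(P)+\psi_1(P)\chi_T(P)$, where $\psi_0,\psi_1$ do not depend on $T$ and $|\psi_1|\le1$. By Bessel's inequality, $\mathbb E\psi_0$ is a valid answer for all but at most $1/\tau^2$ values of $T$. Let the oracle give this answer whenever it is valid.

Fix the procedure's coins and consider the run in which all answers have this form. It is the actual run for all but at most $Q/\tau^2$ targets. By (3), its output represents at most $4N$ targets. Averaging over the coins gives the bound. $\square$

A hypothesis is a single attribute, so the case $N=1$ also bounds every statistical query learner that achieves error $1/12$.

### 4.3. Ellipsoids with Few Relevant Attributes

So far bags have been rejected because a component was empty. We now use the other cause of rejection, an uncovered point.

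**Theorem 8** *For every $d\ge3$ there are $c,C>0$ such that, for all $k\ge2$, $\epsilon\le1/30$ and integers $n,K\ge1$,*
$$N_2(n,K)\ \ge\ c\,n^{2d-1}/K^{C}.$$

**Proof:** Define a curve $p(i)\in\mathbb{R}^d$ by
$$p_j(i)=i^{2j-1}\ \ (j\le d-2),\qquad p_{d-1}(i)=i^2,\qquad p_d(i)=\sum_{j<d}p_j(i)^2 .$$
Along this curve, the $2d-1$ monomials
$$1,\quad x_1,\dots,x_{d-2},\quad x_1^2,\dots,x_d^2$$
are polynomials in $i$ with nonnegative integer coefficients. Their degrees are distinct: they are $0$, the numbers $2j-1$ and $4j-2$ for $j\le d-2$, the number $4$, and $\Delta=2\max(4,4d-10)$, which is the largest.

Let $\Psi$ consist of the linear combinations of these monomials with coefficients in $[a]$, and let $L=10K(\Delta+1)$. The $a^{2d-1}$ polynomials $\psi(p(i))$, $\psi\in\Psi$, are distinct. On $[L]$ they take values in $[s]$, for some $s=O(aL^\Delta)$. Choose $a=\Theta(n/L^{\Delta+1})$ so that $L(s+2)\le n$. If no $a\ge1$ is possible, then $n=O(K^{\Delta+1})$ and the theorem is trivial for suitable $c,C$.

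*The points.* For small $\lambda>0$ let $H(x)=\sum_{j<d}x_j^2+\lambda x_d^2-x_d$. For $i\in[L]$ and $0\le u\le s+1$, define $z_{i,u}$ as follows. Its first $d-2$ coordinates are those of $p(i)$, the next is $i^2+\eta u$, and the last is the smaller root of $H=0$. As $\lambda,\eta\to0$, the point $z_{i,u}$ tends to $p(i)$. Fix $\lambda,\eta>0$ so small that $|\psi(z_{i,u})-\psi(p(i))|<1/4$ for all $\psi,i,u$.

*The targets.* For $\psi\in\Psi$ put $\varphi(x)=(x_{d-1}-x_1^2)/\eta-\psi(x)$. Then $\varphi(z_{i,u})$ is within $1/4$ of the integer $u-\psi(p(i))$. The quadratic $\varphi$ has no mixed terms. Hence, for sufficiently small $\nu>0$, the sets
$$c_\pm=\left\{x:\ H(x)+\nu\left(\tfrac12\mp\varphi(x)\right)\le0\right\}$$
are axis-parallel ellipsoids. Since $H$ vanishes at our points, $c_+$ contains exactly those with $u>\psi(p(i))$, and $c_-$ exactly those with $u<\psi(p(i))$. Call the $L$ uncovered points the *graph* of $\psi$.

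A random bag contains $z_{1,0}$ and $z_{1,s+1}$, so neither ellipsoid is empty. It also contains each $z_{i,u}$ with $u\in[s]$ independently with probability $\pi=1/(4L)$. The target $F_\psi$ of the pattern $\{c_+,c_-\}$ equals 1 exactly when the bag meets the graph of $\psi$. This has probability at least $1-e^{-1/4}>1/5$.

*The count.* Suppose that $F_\psi$ is $(K,\epsilon)$-represented. By (1), some attribute $A$ has gain at least $1/(10K)$. Thus
$$\alpha=\mathbb EA\ge\frac1{10K},\qquad \Pr[F_\psi=1\mid A=1]\ge\frac34 .$$
Say that $A$ *favors* one of the randomly included points if its probability of being in the bag, given $A=1$, is at least $2\pi$. The indicator of a favored point has covariance at least $\alpha\pi$ with $A$. Bessel's inequality for the centered, normalized indicators shows that $A$ favors at most $1/(\alpha\pi)\le40KL$ points.

Given $A=1$, the unfavored points of the graph have total probability at most $2\pi L=1/2$. The favored ones therefore have total probability at least $1/4$. Each has conditional probability at most $\pi/\alpha$, so the graph contains at least $\alpha L\ge\Delta+1$ favored points.

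Any $\Delta+1$ points of the graph determine $\psi$. Hence one attribute can play the role of $A$ for at most $(40KL)^{\Delta+1}$ targets, and
$$N_2(n,K)\ge a^{2d-1}/(40KL)^{\Delta+1}.$$
Substituting the values of $a$ and $L$ completes the proof. $\square$

## 5. Creating Smaller Sets of Attributes

We use the same two kinds of attributes as [16]. One says that a component is empty, and the other says that a region is occupied.

### 5.1. Attributes for Empty Components

Let $E_c(P)=1$ when $c\cap P=\emptyset$, and $E_c(P)=0$ otherwise. The construction in [16] distinguishes two components whenever they contain different sample points. It is enough to distinguish them when they meet different sample bags. Put $\kappa_2=\kappa_\infty=d$ and $\kappa_1=\lfloor3d/2\rfloor$. The next theorem is proved in the appendix.

**Theorem 9** *For $n\ge2$ and any bags $P_1,\dots,P_m$, the number of distinct vectors $(E_c(P_i))_{i\in[m]}$, over all components $c$, is $O(m^{2d}n^{\kappa_\ell}\log^dn)$.*

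We apply Dudley's packing argument [8]. Suppose that $L\geq2$ of the functions $E_c$ pairwise disagree with probability greater than $\delta=\epsilon/(2k)$. By a union bound, some $m=\lceil2\ln L/\delta\rceil$ bags distinguish all pairs. Theorem 9 then gives $L=O(n^{\kappa_\ell}\log^{3d}n)$.

Take a maximal such family $\mathcal E$. Every $E_c$ disagrees with some member of $\mathcal E$ with probability at most $\epsilon/(2k)$.

### 5.2. Attributes for Uncovered Points

Let $\mu$ be the distribution of a uniformly chosen point of a random bag. Then $\mathbb E|P\cap X|\le n\mu(X)$ for every measurable $X$. We say that a family of regions *approximates* a set $O$ with $K$ pieces if it has at most $K$ disjoint members whose union $U$ satisfies $\mu(O\triangle U)\le\epsilon/(2n)$.

**Lemma 10** *Fix $\gamma>0$. For large $n$ and every $\mu$, there are families of the following sizes, each approximating the complement of every union of at most $k$ components.*

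1. *A family of size $n^{D+\gamma}$ using $O(\log^{2^dk}n)$ pieces, where $D=d$ for $\ell\in\{1,\infty\}$ and $D=2d$ for $\ell=2$.*
2. *For $\ell=2$, a family of size $O((n\log n)^d)$ using any number of pieces.*

**Proof:** Part 1 is a version for measures of multilevel range searching [7]. The complement is a Boolean combination of at most $h=2^dk$ halfspaces in $\mathbb{R}^D$. For $\ell=2$, this holds after lifting $x$ to $(x_1,\dots,x_d,x_1^2,\dots,x_d^2)$.

We use the cutting lemma (see [15]) in its dual form. For every finite measure on $\mathbb{R}^D$ and every $r\ge2$, the halfspaces can be divided into at most $B=C_Dr^D$ classes, such that the members of each class all agree outside a set carrying at most a $1/r$ fraction of the mass. To obtain this form, normalize one coefficient of a halfspace to $\pm1$, and cut each of the resulting $2(D+1)$ parameter spaces. The version for measures follows by cutting a finite $1/(2r)$-approximation with parameter $2r$. Fix $r$ so large that $B\le r^{D+\gamma/2}$.

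Build a tree of regions with root $\mathbb{R}^D$. At a node $X$, apply the cutting lemma to the restriction of $\mu$ to $X$. Each class gives three children: the points of $X$ in all its halfspaces, those in none, and the rest. Call the first two steps *decided* and the third *open*. Stop after $h$ decided steps or $t$ open steps. There are at most $\Lambda=2^h\binom{t+h}h$ terminal sequences of step types, and hence at most $\Lambda B^{t+h}$ leaves. The leaves are our family.

Given $h$ halfspaces, descend into the three children for the class of the current halfspace, moving to the next halfspace after each decided step. We reach at most $\Lambda$ leaves, and they partition the space. On a leaf with $h$ decided steps, the Boolean combination is constant. Every other leaf has mass at most $r^{-t}$. Take the least $t$ with $\Lambda r^{-t}\le\epsilon/(2n)$. Then $t=O(\log n)$, $\Lambda=O(\log^hn)$ and $r^t=n^{1+o(1)}$, which proves Part 1.

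For Part 2 we use an entropy increment, as in [18]. Let $\delta=\epsilon/(2kn)$. A list of $g$ ellipsoids divides space into cells according to membership, and there are $O(g^d)$ nonempty cells by Warren's bound (see [15]). Start with the empty list. As long as membership of $x\sim\mu$ in some ellipsoid has conditional entropy greater than $\delta$ given the cell of $x$, add that ellipsoid.

After $g$ steps the entropy of the cell is at least $g\delta$ and at most $d\log_2g+O(1)$. So the process stops with $g=O(\delta^{-1}\log(1/\delta))$. Binary entropy at $p$ is at least $\min(p,1-p)$, so a majority vote in each cell now approximates every ellipsoid to within mass $\delta$. The cells outside the approximations of the given $k$ ellipsoids approximate the complement of their union to within $k\delta$. $\square$

Take as attributes $\mathcal E$ together with the occupancy tests of the regions from Lemma 10. Given a pattern with uncovered set $O$, use the disjunction of the approximations to its functions $E_c$ and the tests of the disjoint regions forming $U$.

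On any bag $P$, the number of attribute errors is at most $|P\cap(O\triangle U)|$ plus the number of wrong approximations to the $E_c$. Indeed, if $P$ is accepted, each occupied region contains its own point of $U\setminus O$. If $P$ is rejected and no attribute equals 1, then either an approximation is wrong or $P$ meets $O\setminus U$. The expected attribute error is therefore at most $\epsilon$, and we obtain the following.

**Theorem 11** *Fix $d$, $k$, $\epsilon>0$ and $\gamma>0$, and let $K_0=(\log n)^{2^dk+1}$. For all sufficiently large $n$,*
$$N_\infty(n,K_0)\le n^{d+\gamma},\qquad N_1(n,K_0)\le n^{\lfloor3d/2\rfloor+\gamma},$$
$$N_2(n,K_0)\le n^{2d+\gamma},\qquad N_2(n,\infty)\le n^{d+\gamma}.$$

Theorems 6, 8 and 11 give the table in Section 1. Its last column holds for every $K$ with $K_0\le K\le n^{o(1)}$.

## 6. Concluding Remarks

The exponent $2d^2$ in [16] can be made linear in $d$ without looking at labels, and the best leading coefficient depends on the norm. For ellipsoids it also depends on $K$. About $n^d$ attributes suffice, but for $d\ge3$, keeping the term $K\log N$ in Winnow's bound subpolynomial requires $n^{2d-1-o(1)}$ of them.

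Theorem 11 is an existence statement for a given distribution. We have not analyzed the cost of finding the attributes from a sample, or optimized the dependence on $k$ and $\epsilon$. Theorems 6 and 8 count attributes, so they do not bound the running time of implementations that maintain weights implicitly.

Two gaps in the table remain: the term $O(d/\log d)$ for cross-polytopes, and the interval from $2d-1$ to $2d$ for ellipsoids. It would also be interesting to determine $N_2(n,K)$ when $K$ is a fixed power of $n$.

## Appendix

We use McMullen's upper bound theorem. The first half of the proof follows the usual way of counting vertices in an arrangement of convex polytopes.

**Theorem 12** (McMullen; see [15]) *For fixed $D$, a polytope of dimension at most $D$ with at most $M$ facets has $O(M^{\lfloor D/2\rfloor})$ vertices.*

**Proof of Theorem 9:** Call each occurrence of a point in a bag a *site*. We give each site $x$ a function $g_x$ on $\mathbb{R}^{2d}$, and each component $c$ a parameter $\theta$, so that $x\in c$ exactly when $g_x(\theta)\le0$.

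- For $\ell=2$, normalize the coefficient of $x_d^2$ in the defining inequality to 1, and let $\theta$ list the other coefficients. Then $g_x$ is affine.
- For $\ell=\infty$, replace coordinates by their ranks, so that a box has integer bounds $a_j\le x_j\le b_j$. With $B=2d+1$, membership is equivalent to $\sum_j(B^{a_j-x_j}+B^{x_j-b_j})-2d\le0$. This is affine in $\theta=(B^{a_j},B^{-b_j})_j$.
- For $\ell=1$, let $\theta=(w,z)$ with $w_j=1/a_j$ and $z_j=w_jy_j$. Then $g_x(\theta)=\sum_j|w_jx_j-z_j|-1$ is a maximum of $2^d$ affine functions, its *pieces*.

In the first two cases $g_x$ is its own only piece. Choose one parameter for each vector to be counted, and a compact box $\Omega$ containing these parameters in its interior. For $\ell=1$, take $\Omega$ inside $\{w>0\}$.

Subtract a small generic positive constant from each $g_x$. The chosen parameters keep their memberships, now with strict inequalities. Moreover, pieces of distinct sites that have a common zero have linearly independent gradients, since a dependence would impose one of finitely many linear equations on the constants. In particular, at most $2d$ of the $g_x$ vanish at any point.

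*Reduction to corners.* Let $U$ be a set of sites, and let $v\in\Omega$ satisfy $g_x(v)\ge0$ for all $x\in U$. A site of $U$ is *tight* if $g_x(v)=0$. The *active equations* at $v$ are given by the pieces of tight sites that vanish at $v$, and by the facets of $\Omega$ through $v$. Call $v$ a *corner* of $U$ if it is their only solution.

Put $G_i=\min_{x\in P_i}g_x$. For a vector to be counted, consider the nonempty set of $\theta\in\Omega$ at which all $G_i$ have the corresponding strict signs. Let $v$ be the lexicographically least point of its closure. Let $U$ consist of the sites of those bags with $G_i(v)=0$. There are at most $2d$ such bags.

Then $v$ is a corner of $U$. Otherwise some nonzero direction preserves all active equations. Near $v$, small translations in that direction or its opposite preserve membership in $\Omega$ and the signs of all $G_i$, which contradicts minimality. Also, $v$ determines all but at most $2d$ entries of the vector. There are $O(m^{2d})$ choices of $U$, each of size at most $2dn$, so it suffices to show that each has $O(n^{\kappa_\ell}\log^dn)$ corners.

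For $\ell\in\{2,\infty\}$, the corners are vertices of the polytope $\{\theta\in\Omega:g_x(\theta)\ge0\text{ for }x\in U\}$. By Theorem 12 there are $O(n^d)$ of them.

*Corners for $\ell=1$.* For each $j$, the $j$th coordinates of the sites of $U$ divide the line into $O(n)$ singletons and open intervals. Make these, in order, the leaves of a balanced binary tree. Each node then represents an interval.

A corner with no tight site is a vertex of $\Omega$. For any other corner $v=(w,z)$, descend tree $j$ toward $z_j/w_j$. Stop at the first node containing no $j$th coordinate of a tight site, or at the leaf if there is no such node. Call its interval $I_j$. The parent of $I_j$ contains the $j$th coordinate of some tight site $x^j$. Given $x^j$, there are therefore only $O(\log n)$ possibilities for $I_j$.

Let $\Omega_I$ be the set of $\theta\in\Omega$ with $z_j/w_j$ in the closure of $I_j$ for every $j$. This is a polytope with $O(1)$ facets. For each tight site $x$ and each $j$, either $x_j\notin I_j$ or $I_j=\{x_j\}$. So $w_jx_j-z_j$ does not change sign on $\Omega_I$, and $g_x$ agrees there with one of its pieces. Let $U_I$ be the set of all sites of $U$ whose functions are affine on $\Omega_I$, and put
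$$W=\{\theta\in\Omega_I:\ g_x(\theta)\ge0\text{ for }x\in U_I,\quad g_{x^j}(\theta)=0\text{ for }j\in[d]\}.$$
This polytope depends only on the $x^j$ and the $I_j$.

We claim that $v$ is a vertex of $W$. Suppose that it is the midpoint of a segment in $W$. For a tight site, $g_x$ is affine and nonnegative on the segment and zero at its midpoint, so it vanishes throughout. Each active piece is at most $g_x$ and is zero at the midpoint, so it also vanishes throughout. The active facet equations of $\Omega$ hold on the segment for the same reason. Since $v$ is a corner, the segment is a single point.

Suppose that $x^1,\dots,x^d$ comprise $e$ distinct sites. By genericity, $W$ has dimension at most $2d-e$, so it has $O(n^{\lfloor(2d-e)/2\rfloor})$ vertices. There are $O(n^e\log^dn)$ choices of such sites and intervals. Since
$$e+\left\lfloor\frac{2d-e}2\right\rfloor=d+\left\lfloor\frac e2\right\rfloor\le\left\lfloor\frac{3d}2\right\rfloor$$
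for $e\le d$, summing over $e$ completes the proof. $\square$

## References

[1] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988. (Introduces Winnow.)

[2] P. Auer and M. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2):127–150, 1998.

[3] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symposium on Theory of Computing*, 1994.

[5] F. Brüning, S.-W. Cheng, A. Driemel, and H. Huang. Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.

[6] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 2:637–666, 1989.

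[7] B. Chazelle, M. Sharir, and E. Welzl. Quasi-optimal upper bounds for simplex range searching and new zone theorems. *Algorithmica*, 8:407–429, 1992.

[8] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[9] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

[10] D. Gale. Neighborly and cyclic polytopes. *Proc. Symp. Pure Math.*, 7:225–232, 1963.

[11] P. Goldberg, S. A. Goldman, and S. D. Scott. PAC learning of one-dimensional patterns. *Machine Learning*, 25(1):51–70, 1996.

[12] S. Goldman, S. Kwek, and S. Scott. Agnostic learning of geometric patterns. *J. of Computer and System Sciences*, 62(1):123–151, 2001.

[13] H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM J. on Computing*, 38:982–1011, 2008.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 45(6):983–1006, 1998.

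[15] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[16] S. D. Scott. Agnostic learning of general geometric patterns and multi-instance learning in $\mathbb{R}^d$. University of Nebraska.

[17] Q. Tao and S. Scott. A faster algorithm for generalized multiple-instance learning. In *Proc. 17th FLAIRS Conference*, pages 550–555, 2004.

[18] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1:8–28, 2006.
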